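# Verifiable Control Functions for Causal Effect Estimation from One Extra Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Control functions estimate causal effects from instrumental variables (IVs) by recovering the confounder from the treatment. They are known to be valid when the treatment process has a known form, such as an additive or monotone one. Otherwise, their validity rests on an independence condition that involves the unobserved confounder. We show that one extra instrument removes the need for either assumption. Let $n$ treatments be an unknown, smooth, invertible function of the confounder, and let the confounder be reflected in the distribution of the outcome. With at least $n+1$ instruments that are jointly strong, and a generic treatment process, *every* control function that satisfies three conditions on observed variables gives the true interventional distribution. The control function may be stochastic and of any dimension, and its positivity is part of the conclusion. The count is sharp: for $n\ge2$ treatments and $n$ instruments, identification fails on an open set of treatment processes. We also identify effects in models where no general control function exists, prove that near-minimizers of a joint training objective give nearly correct effects, and derive an explicit formula for the effect.

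## 1 Introduction

Observational estimates of causal effects are biased when an unobserved confounder influences both treatment and outcome. An IV supplies variation in the treatment that is free of the confounder, but this alone does not identify effects. One must restrict either the outcome process or the treatment process. Control function methods take the second route. They extract a variable from the treatment and the IV and adjust for it as though it were the confounder.

Puli and Ranganath [20] describe when this works. The control function should reconstruct the treatment together with the IV, and the control function and the confounder should be *jointly* independent of the IV. An autoencoder can enforce reconstruction and *marginal* independence. It cannot enforce joint independence, because the confounder is unobserved. They obtain joint independence by building the functional form of the treatment process into the decoder, or by observing the confounder on part of the data. They close by suggesting that the conditional independence of outcome and IV might help in learning control functions.

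The gap matters most with several treatments. A continuous invertible function of a scalar confounder is monotone, so ranks recover the confounder. Vectors have no ranks. One can rearrange a vector confounder by a different measure-preserving map for each value of the IV and leave the distribution of treatment and IV unchanged. Existing methods choose among these rearrangements by assumption.

We show that the data can make the choice. We call a control function *verifiable* if it reconstructs the treatment, is independent of the IV, and makes the outcome independent of the IV given the treatment. Our main result (Theorem 1) is that every verifiable control function gives the true effect, under conditions that fix no functional form for the treatment or the outcome. If the control function is deterministic, it also satisfies joint independence under a slightly stronger condition (Theorem 2). Apart from invertibility and a strong IV, the conditions are generic once there is one more instrument than there are treatments (Theorem 3). Without the extra instrument, effects are not identified (Theorem 4).

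The argument extends to a class of treatment processes with infinite-dimensional heterogeneity (Theorem 5). It also justifies a simple method, which is to train the autoencoder and the outcome model together with an unstructured decoder (Theorem 6).

**Related Work.** Control functions have been justified for treatment processes that are additive [19], monotone in a scalar [13], monotone coordinate by coordinate [10], or separable in a suitable sense [2]. Gunsilius [6] handles vector treatments by assuming cyclic monotonicity. Kasy [14] and Hoderlein et al. [9] show that control functions and identification can fail when the heterogeneity has higher dimension than the treatment. Another line of work restricts the outcome to be additive [18] or monotone in a scalar disturbance [3, 4, 22]. To our knowledge, no earlier result identifies the effect of a vector treatment when the treatment process is an unknown invertible map and the outcome has no such form.

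Several ingredients come from earlier work. The measure-preserving ambiguity is that of nonlinear independent component analysis [11], and our condition (B3) resembles the variability conditions in [12, 17]. Matzkin [16] uses the change-of-variables formula to identify simultaneous equations. Our outcome condition is an analogue of index sufficiency [7]. Averaging a family of surfaces into a closed differential form is the idea behind Ruelle–Sullivan currents [21].

### 1.1 Review of general control functions

Let $\boldsymbol\epsilon$ be the IV, $\mathbf z$ the confounder, $\mathbf t$ the treatment and $\mathbf y$ the outcome. The IV is independent of the confounder and affects the outcome only through the treatment. A control function $\hat{\mathbf z}$ is drawn from a distribution $q(\hat{\mathbf z}\mid \mathbf t,\boldsymbol\epsilon)$ chosen by the analyst. We write $q$ for every distribution that this induces. The control function's estimate of the interventional distribution $P_t=P(\mathbf y\in\cdot\mid \mathrm{do}(\mathbf t=t))$ is
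$$\hat P_t=\mathbb E_{\hat{\mathbf z}}\,q(\mathbf y\in\cdot\mid \mathbf t=t,\hat{\mathbf z}).$$

A *general control function* [20] satisfies reconstruction, $\mathbf t=\hat g(\boldsymbol\epsilon,\hat{\mathbf z})$, and joint independence, $\boldsymbol\epsilon\perp(\mathbf z,\hat{\mathbf z})$, where any treatment noise is included in $\mathbf z$. With a strong IV it gives $\hat P_t=P_t$.

A general control function exists only if $(\mathbf t,\boldsymbol\epsilon)$ determines the unit's entire response to the IV. That response can then serve as the confounder (Appendix A.1). Invertible treatment processes are therefore the natural scope of this theory, and we study smooth ones.

## 2 Causal Identification with Verifiable Control Functions

The IV has a positive density $f$ on a connected open set $E\subseteq\mathbb R^k$. The confounder has a smooth positive density $\mu$ on a connected open set $Z\subseteq\mathbb R^n$. The treatment lies in $\mathbb R^n$, and
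$$\boldsymbol\epsilon\perp\mathbf z,\qquad \mathbf t=g(\boldsymbol\epsilon,\mathbf z),\qquad \mathbf y\mid \boldsymbol\epsilon,\mathbf z\sim K(\mathbf t,\mathbf z).$$
Here $K$ is a Markov kernel, so $P_t=\mathbb E\,K(t,\mathbf z)$. All of $g$, $K$ and $\mu$ are unknown. Outcomes and control functions may take values in any standard Borel spaces.

Call a random map $R:E\to\mathbb R^n$ *regular* if it is locally Lipschitz, its Jacobian has rank $n$ almost everywhere, and $\mathbb E\int_C\|\nabla R\|^n\,de<\infty$ for every compact $C\subset E$. A control function is **verifiable** if it satisfies:

- **(C1) Reconstruction.** $\mathbf t=\hat g(\boldsymbol\epsilon,\hat{\mathbf z})$ for a measurable decoder $\hat g$ such that $\hat g(\cdot,\hat{\mathbf z})$ is regular.
- **(C2) Marginal independence.** $\hat{\mathbf z}\perp\boldsymbol\epsilon$.
- **(C3) Outcome independence.** $\mathbf y\perp\boldsymbol\epsilon\mid\mathbf t,\hat{\mathbf z}$.

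None of these involves $\mathbf z$. For a smooth decoder, Sard's theorem shows that the rank requirement only asks that $\mathbf t$ have a density $q(t\mid\hat{\mathbf z})$.

When $g(e,\cdot)$ is invertible, write $h(\cdot,e)$ for its inverse and define the *fiber*
$$E_{t,z}=\{e:\ h(t,e)=z,\ \operatorname{rank}\nabla_e h(t,e)=n\}.$$
This is the $(k-n)$-dimensional set of IV values that give treatment $t$ to a unit with confounder $z$. Let $r(t)=P(E_{t,\mathbf z}\neq\emptyset)$ be the fraction of units that the IV can move to $t$. The IV is *strong* at $t$ if $r(t)=1$. The strong IV assumption of [20] implies this for almost every $t$ in the support of the treatment.

**Theorem 1 (Identification with verifiable control functions).** *Let $k\ge n+1$. Assume the following:*

1. *(B1) **Invertible treatment process.** The map $g$ is smooth, each $g(e,\cdot)$ is one-to-one with nonsingular Jacobian, and $g(\cdot,\mathbf z)$ is regular.*
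2. *(B2) **Informative outcome.** The map $(t,z)\mapsto(t,K(t,z))$ is one-to-one outside a Lebesgue null set.*
3. *(B3) **Variability.** For almost every $(t,z)$, on no connected component of $E_{t,z}$ is $\det\nabla_t h(t,\cdot)$ a linear combination of the lower-order minors of $\nabla_t h(t,\cdot)$. The minor of order zero is the constant $1$.*

*Then every verifiable control function satisfies, for almost every $t$,*
$$P\big(q(t\mid\hat{\mathbf z})>0\big)\ge r(t),\qquad \sup_A|\hat P_t(A)-P_t(A)|\le 1-r(t).$$
*In particular, at almost every $t$ where the IV is strong, positivity holds and $\hat P_t=P_t$.*

The proof is in Appendix A.2. A verifiable control function exists, since $\mathbf z=h(\mathbf t,\boldsymbol\epsilon)$ is one. So with a strong IV, the observed distribution determines the effect.

Conditions (B2) and (B3) are imposed only on the true model. If a rival model satisfies (B1) and produces the same observed distribution, then its confounder is a verifiable control function. The rival must therefore have the same effect.

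Condition (B2) asks that different confounder values give different outcome *distributions*. It does not ask that the outcome reveal the confounder. The outcome can be noisy or categorical, and it can be a vector of several outcomes for which the IV is valid.

**Why outcome independence?** The distribution of $\mathbf y$ given $(t,e)$ is constant along each fiber and differs between fibers. The data therefore reveal the fibers, and (C3) forces the decoder to respect them. This identifies the confounder at each $t$ only up to a relabeling that may depend on $t$. What remains unknown is how much probability each label carries.

The extra instrument supplies that probability. Moving along a fiber keeps the treatment and the confounder fixed but changes the Jacobian that links their densities. The observed treatment density is linear in the minors of this Jacobian, and the missing probability is the coefficient of the determinant. Condition (B3) says that this coefficient is unique. When $k=n$, fibers are discrete and there is no direction to move in.

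### 2.1 Guaranteeing joint independence from observed data

An $n\times n$ matrix has $N=\binom{2n}{n}$ minors of all orders. Let **(B3+)** be the condition that, for almost every $(t,z)$, all $N$ minors of $\nabla_t h(t,\cdot)$ are linearly independent on each component of $E_{t,z}$. It implies (B3). The minors of an inverse matrix are, up to sign, the complementary minors divided by the determinant. So (B3+) can equally be stated for $\nabla_z g(\cdot,z)$.

**Theorem 2 (Joint independence).** *Let $k\ge n+1$ and assume (B1), (B2) and (B3+). If a verifiable control function is a measurable function of $(\mathbf t,\boldsymbol\epsilon)$, then $\hat{\mathbf z}$ and $\mathbf z$ determine each other, $\hat g(\cdot,\hat{\mathbf z})=g(\cdot,\mathbf z)$ almost surely, and $\boldsymbol\epsilon\perp(\mathbf z,\hat{\mathbf z})$.*

See Appendix A.3 for the proof. This result does not need a strong IV. It does not extend to stochastic control functions, which can violate joint independence and still give the right effect (Section 4).

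### 2.2 The number of instruments

**Theorem 3 (One extra instrument is generically enough).** *Let $k\ge n+1$.*

1. *Among smooth $g$ that satisfy the invertibility and moment conditions in (B1), a residual and dense set in the Whitney $C^\infty$ topology satisfies (B1) and (B3+).*
2. *Suppose there are disjoint nonempty outcome sets $A_1,\dots,A_{n+2}$ whose probabilities $K(t,z)(A_i)$ are $C^1$. Then (B2) holds for almost every member of a finite-dimensional family of arbitrarily small perturbations of $K$.*

**Theorem 4 (Sharpness).** *Let $n\ge2$.*

1. *Let $k=n$. Assume (B1) and let each $g(\cdot,z)$ be a diffeomorphism of $E$ onto $\mathbb R^n$, so that the IV is strong. Let $\mathbf y$ be real and bounded, with $m(t,z)=\mathbb E[\mathbf y\mid t,z]$ of class $C^1$ and $m(t_0,\cdot)$ nonconstant. Then a second model with these properties has the same observed distribution and a different mean effect at every $t$ near $t_0$. It satisfies (B2) if the first model does.*
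2. *Let $k=n+1$. There is a model with (B1), (B3+), a strong IV and a binary outcome in which a deterministic verifiable control function satisfies positivity but gives the wrong effect on an open set of treatments.*

The proofs are in Appendices A.4 and A.5. The treatment processes in the first part of Theorem 4 form an open set. For $E=\mathbb R^n$ it contains $g(e,z)=e+z$. So no genericity assumption can replace the extra instrument. The second part shows that (B2) cannot simply be dropped.

### 2.3 Identification when no general control function exists

The argument does not need the confounder to be the same at every treatment level. Let each unit have a random $C^1$ function $\zeta^*:\mathbb R^n\to\mathbb R^n$, independent of the IV, where $\zeta^*(t)$ is its latent state under treatment $t$. Let $h$ be an unknown smooth map on an open subset of $\mathbb R^n\times E$. The treatment solves the equilibrium condition
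$$h(\mathbf t,\boldsymbol\epsilon)=\zeta^*(\mathbf t).\tag{1}$$
The outcome under treatment $t$ is drawn from $K(t,\zeta^*(t))$, so $P_t=\mathbb E\,K(t,\zeta^*(t))$.

**Theorem 5 (Infinite-dimensional heterogeneity).** *Let $k\ge n+1$. Assume the following:*

1. *For each $e$, equation (1) has exactly one solution $R^*(e)$. At this solution, $\det(\nabla_t h-\nabla\zeta^*)$ is nonzero, with the same sign for all units and all $e$.*
2. *The map $R^*$ is regular, $(\mathbf t,\boldsymbol\epsilon)$ has a density, and (B2) and (B3) hold.*

*Then a verifiable control function exists, and the conclusions of Theorem 1 hold with $r(t)=P(E_{t,\zeta^*(t)}\ne\emptyset)$.*

Theorem 1 is the case $\zeta^*\equiv\mathbf z$. In Theorem 5, units with the same treatment and IV can respond differently to the IV. When they do, no general control function exists, yet the effect is identified.

## 3 Joint Training of the Control Function and the Outcome Model

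The method of [20] learns the control function first and the outcome model second. Theorem 1 suggests letting the outcome loss train the control function too.

**Joint objective.** Choose outcome features $\psi(\mathbf y)\in\mathbb R^\ell$ with $|\psi|\le1$, and write
$$m(t,z)=\mathbb E[\psi(\mathbf y)\mid t,z],\qquad w(t,e)=\mathbb E[\psi(\mathbf y)\mid \mathbf t=t,\boldsymbol\epsilon=e]=m(t,h(t,e)).$$
Over an encoder $q$, a decoder $\hat g$ and an outcome model $\hat m$, minimize
$$\Lambda=\mathbb E|\mathbf t-\hat g(\boldsymbol\epsilon,\hat{\mathbf z})|+\mathbf I(\hat{\mathbf z};\boldsymbol\epsilon)+\mathbb E|\psi(\mathbf y)-\hat m(\mathbf t,\hat{\mathbf z})|^2,\tag{2}$$
where $\mathbf I$ is mutual information. The objective is at least $\Lambda_0=\mathbb E|\psi(\mathbf y)-w(\mathbf t,\boldsymbol\epsilon)|^2$, and the true model attains this value.

### 3.1 Error guarantees for the estimated effects

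**Theorem 6 (Near-minimizers give nearly correct effects).** *Let $k\ge n+1$, and assume (B1) and (B3). Further,*

1. *let the IV be strong almost everywhere on an open set $T$;*
2. *let $m$ be $C^1$, with each $m(t,\cdot)$ one-to-one and of rank $n$.*

*For every $L$, every compact $T_0\subset T$ and every $\eta>0$, there is a $\delta>0$ with the following property. If $|\hat m|\le1$,*
$$\mathbb E\big[\mathrm{Lip}(\hat g(\cdot,\hat{\mathbf z}))^n+\mathrm{Lip}(\hat m(\cdot,\hat{\mathbf z}))\big]\le L,\qquad\text{and}\qquad \Lambda\le\Lambda_0+\delta,$$
*then $\sup_{t\in T_0}\big|\mathbb E\,\hat m(t,\hat{\mathbf z})-\mathbb E[\psi(\mathbf y)\mid\mathrm{do}(\mathbf t=t)]\big|\le\eta$.*

See Appendix A.6 for the proof. The tolerance $\delta$ depends on the true model but not on the architecture or on the dimension of $\hat{\mathbf z}$. No rank or positivity condition is placed on the learned control function. The theorem therefore covers categorical control functions and ReLU networks.

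The effect can also be computed without a control function. Let $p(t\mid e)$ be the density of the treatment given the IV. Let $\Delta(A)\in\mathbb R^N$ list the minors of $A$, with the determinant last.

**Proposition 7 (A regression formula).** *Assume (B1). Let $\ell=n$ and let $m$ be smooth, with each $m(t,\cdot)$ one-to-one and of rank $n$. Then there is a smooth function $c$ such that*
$$p(t\mid e)=c\big(t,w(t,e)\big)\cdot\Delta\big(\nabla_t w(t,e)\big),\qquad \mathbb E[\psi(\mathbf y)\mid\mathrm{do}(\mathbf t=t)]=\int_{m(t,Z)} v\,|c_N(t,v)|\,dv.\tag{3}$$
*Conditions (B3) and (B3+) are unchanged if $h$ is replaced by the observable function $w$.*

So one regresses the treatment density on the minors of $\nabla_t w$ within each level set of $(t,w)$. Under (B3), this determines $c_N$ almost everywhere on the region that the IV reaches. Appendix A.7 proves the formula. It also shows that under (B3+), the error in $c_N$ at a point is linear in the errors in $p$, $w$ and $\nabla_t w$.

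## 4 Examples

**Two treatments and three instruments.** Write $e=(e',s)\in\mathbb R^2\times(1,2)$. Let $\mathbf z$ be standard normal and
$$g(e,z)=e'+B(s)z,\qquad B(s)=\begin{pmatrix}s&s^2\\-s^3&s^4\end{pmatrix}.$$
Each fiber is a curve parametrized by $s$. The minors of $B$ are $1,s,s^2,-s^3,s^4,2s^5$, so (B3+) holds. The IV is strong, and it stays strong under uniformly $C^1$-small perturbations of $g$.

The treatment and IV reveal only $BB^\top$. Any smooth square root $C(s)$ of this matrix gives a control function $C(s)^{-1}(\mathbf t-\boldsymbol\epsilon')$ that satisfies (C1) and (C2). The Cholesky root corresponds to assuming a triangular monotone process. It gives $\hat z_1=(z_1+sz_2)/\sqrt{1+s^2}$, which violates joint independence. By Theorem 2, condition (C3) rejects it for every outcome that satisfies (B2).

**A correct effect without joint independence.** Let $g(e,z)=e_1+e_2z$ on $E=\mathbb R\times(1,2)$, with $\mathbf z$ standard normal. For a standard normal $\mathbf u\in\mathbb R^2$, set
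$$\zeta(t,u)=u_1\cos\vartheta+u_2\sin\vartheta,\qquad \vartheta=\frac{t}{4(1+|u|)}.$$
Then $|\partial_t\zeta|\le1/4$, and $\zeta(t,\mathbf u)$ is standard normal for each $t$. Let $\hat g(e,u)$ be the unique solution $t$ of $(t-e_1)/e_2=\zeta(t,u)$. We have $\hat g(e,u)\le t$ exactly when $\zeta(t,u)\le(t-e_1)/e_2$, so this decoder reproduces the treatment distribution.

Draw $\hat{\mathbf z}$ from the resulting conditional law of $\mathbf u$ given $(\mathbf t,\boldsymbol\epsilon)$. It is verifiable, because $\mathbf z=\zeta(\mathbf t,\hat{\mathbf z})$. Joint independence fails, because $\mathbf z$ varies with $\boldsymbol\epsilon$ given $\hat{\mathbf z}$. Theorem 1 therefore cannot be obtained by checking the conditions of [20].

**No general control function.** In (1), take $h(t,e)=B(s)^{-1}(t-e')$ from the first example and $\zeta^*(t)=\mathbf u+\xi(t)$. Here $\mathbf u$ is standard normal, and $\xi$ is any independent, uniformly bounded random $C^1$ function with $\sup\|B\|\,\sup\|\nabla\xi\|\le1/2$. Equation (1) is then a contraction, and Theorem 5 applies. If $\nabla\xi$ is not deterministic, $(\mathbf t,\boldsymbol\epsilon)$ does not determine the response to the IV.

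## 5 Discussion and Future

For invertible treatment processes, knowledge of the functional form can be exchanged for one more instrument. Three conditions on observed variables then guarantee the correct effect. For several treatments, the classical count of one instrument per treatment falls short by exactly one.

**Tradeoffs with assumptions.** The exchange requires continuous instruments and an informative outcome. For $n\ge2$, a smooth scalar regression function plus independent noise does not satisfy (B2), and further outcomes are needed. Conditions (B2) and (B3) are sufficient, and we do not claim that they are the weakest possible. Verifiability concerns the control function: IV validity and the conditions on the true model remain assumptions. Theorem 6 is a population statement without a rate, and we report no experiments. Finite-sample rates for (2) remain open.

## Broader Impact

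These results can reduce reliance on convenient functional forms in studies of prices, inputs or drug combinations. Variability along fibers may be weak for some groups, whose estimated effects would then be less reliable. Checking the conditioning of regression (3) within each group can reveal this.

## References

1. K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.
2. R. Blundell and R. Matzkin. Control functions in nonseparable simultaneous equations models. *Quantitative Economics*, 2014.
3. V. Chernozhukov and C. Hansen. An IV model of quantile treatment effects. *Econometrica*, 2005.
4. X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 2015.
5. H. Federer. *Geometric Measure Theory*. Springer, 1969.
6. F. Gunsilius. A condition for the identification of multivariate models with binary instruments. *Journal of Econometrics*, 2023. With corrigendum and addendum, arXiv:2607.01429.
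7. J. Heckman and E. Vytlacil. Structural equations, treatment effects, and econometric policy evaluation. *Econometrica*, 2005.
8. M. Hirsch. *Differential Topology*. Springer, 1976.
9. S. Hoderlein, H. Holzmann and A. Meister. The triangular model with random coefficients. *Journal of Econometrics*, 2017.
10. A. Holovchak, S. Saengkyongam, N. Meinshausen and X. Shen. Distributional instrumental variable method. arXiv:2502.07641.
11. A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
12. A. Hyvärinen, H. Sasaki and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
13. G. Imbens and W. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 2009.
14. M. Kasy. Identification in triangular systems using control functions. *Econometric Theory*, 2011.
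15. A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
16. R. Matzkin. Identification in nonparametric simultaneous equations models. *Econometrica*, 2008.
17. A. Nasr-Esfahany, M. Alizadeh and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.
18. W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 2003.
19. W. Newey, J. Powell and F. Vella. Nonparametric estimation of triangular simultaneous equations models. *Econometrica*, 1999.
20. A. Puli and R. Ranganath. General control functions for causal effect estimation from instrumental variables. *NeurIPS*, 2020.
21. D. Ruelle and D. Sullivan. Currents, flows and diffeomorphisms. *Topology*, 1975.
22. A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 2015.

## A Theoretical Details and Proofs

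**Notation.** For a matrix $A$, let $J(A)=\sqrt{\det AA^\top}$. Let $\mathcal H^j$ be Hausdorff measure. We use three standard facts.

- *Coarea formula* [5, §3.2]. If $\Psi$ is locally Lipschitz from an open subset of $\mathbb R^k$ to $\mathbb R^j$, $j\le k$, and $u\ge0$ is Borel, then
$$\int u\,J(\nabla\Psi)\,de=\int_{\mathbb R^j}\int_{\Psi^{-1}(x)}u\,d\mathcal H^{k-j}\,dx.$$
In particular, a null set meets almost every level set of $\Psi$ in an $\mathcal H^{k-j}$-null set.
- *Lusin–Souslin theorem* [15, §15]. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.
- *Whitney topology* [8, Ch. 2]. Smooth maps form a Baire space in which embeddings and diffeomorphisms are open sets.

### A.1 General control functions force invertibility

Here $\mathbf z$ may have any dimension. View $R^*=g(\cdot,\mathbf z)$ and $R=\hat g(\cdot,\hat{\mathbf z})$ as random functions, defined up to null sets of the law of $\boldsymbol\epsilon$. Reconstruction, joint independence and Fubini's theorem give $R=R^*$ almost surely.

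By construction, $\hat{\mathbf z}\perp\mathbf z\mid\mathbf t,\boldsymbol\epsilon$. Hence $R^*$ is conditionally independent of itself, so it is a function of $(\mathbf t,\boldsymbol\epsilon)$. Also $\mathbf z\perp(\mathbf t,\boldsymbol\epsilon)\mid R^*$, because $\mathbf t=R^*(\boldsymbol\epsilon)$ and $\boldsymbol\epsilon\perp\mathbf z$. Thus $R^*$ can serve as the confounder.

### A.2 Proof of Theorems 1 and 5

We work in the setting of Theorem 5. Theorem 1 is the case $\zeta^*\equiv\mathbf z$ and $R^*=g(\cdot,\mathbf z)$. The sign condition holds there because the domain of $h$ is connected. The proof first shows that the decoder is constant along fibers. It then identifies a signed Jacobian, and finally removes the sign by comparing total masses.

Write $\mathbf z=h(\mathbf t,\boldsymbol\epsilon)$. Differentiating (1) gives
$$\nabla R^*=M^*\nabla_e h,\qquad M^*=-(\nabla_t h-\nabla\zeta^*)^{-1}.$$
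Let $O$ be the open set of $(t,e)$ at which $h$ is defined and $\nabla_e h$ has rank $n$. Since $R^*$ is regular, $(\mathbf t,\boldsymbol\epsilon)\in O$ almost surely.

The map $(t,e)\mapsto(t,h(t,e))$ is a submersion on $O$, so $(\mathbf t,\mathbf z)$ has a density. For the same reason, $O$ is covered by countably many *boxes*. A box is an open set with smooth coordinates $(t,z,s)\in V\times S$, where $z=h(t,e)$, $V\subseteq\mathbb R^{2n}$ is open, and $S\subseteq\mathbb R^{k-n}$ is an open cube.

A copy of $\zeta^*$ drawn from its conditional law given $(\mathbf t,\boldsymbol\epsilon)$ satisfies (C1) and (C2), with the solution of (1) as decoder. It satisfies (C3) because, together with $\mathbf t$, it determines $\mathbf z$. So a verifiable control function exists.

Call a regular random map $R$ *compatible* if $R\perp\boldsymbol\epsilon$, $\mathbf t=R(\boldsymbol\epsilon)$, and $\nabla R(\boldsymbol\epsilon)=M\nabla_e h(\mathbf t,\boldsymbol\epsilon)$ for a random $n\times n$ matrix $M$. The map $R^*$ is compatible. For compatible $R$ and nonnegative or integrable $u$,
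$$\mathbb E\int_E u(R,e)\,de=\int_O p(t\mid e)\,\mathbb E[u(R,\boldsymbol\epsilon)\mid t,e]\,dt\,de,\tag{4}$$
since both sides equal $\mathbb E[u(R,\boldsymbol\epsilon)/f(\boldsymbol\epsilon)]$.

**Lemma 1.** *Let $\hat{\mathbf z}$ be verifiable and let $R=\hat g(\cdot,\hat{\mathbf z})$. Then $R$ is compatible, and there is a Borel function $\zeta$ such that, almost surely,*
$$\mathbf z=\zeta(\mathbf t,\hat{\mathbf z}),\qquad q(\mathbf y\in\cdot\mid\mathbf t,\hat{\mathbf z})=K\big(\mathbf t,\zeta(\mathbf t,\hat{\mathbf z})\big).\tag{5}$$

*Proof.* The law of $\mathbf y$ given $(\mathbf t,\boldsymbol\epsilon,\hat{\mathbf z})$ is $K(\mathbf t,\mathbf z)$. By (C3), it equals $q(\cdot\mid\mathbf t,\hat{\mathbf z})$. By (B2) and the Lusin–Souslin theorem, $\mathbf z$ is almost surely a Borel function of $(\mathbf t,K(\mathbf t,\mathbf z))$. This gives (5).

By (C2) and $f>0$, for almost every $\hat z$ we have
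$$(R(e),e)\in O\quad\text{and}\quad h(R(e),e)=\zeta(R(e),\hat z)\qquad\text{for a.e. }e.\tag{6}$$
Fix such a $\hat z$. On the open set $\{e:(R(e),e)\in O\}$, put $u(e)=h(R(e),e)$. For each $i$, the locally Lipschitz map $(R,u_i)$ sends almost every point into the graph of $\zeta_i(\cdot,\hat z)$. This graph is a null subset of $\mathbb R^{n+1}$. Since $k\ge n+1$, the coarea formula shows that $\nabla(R,u_i)$ has rank at most $n$ almost everywhere.

As $\nabla R$ has rank $n$, the rows of $\nabla u=\nabla_t h\,\nabla R+\nabla_e h$ lie in the row space of $\nabla R$. So do the rows of $\nabla_e h$. Both $\nabla R$ and $\nabla_e h$ have rank $n$, so their row spaces agree. ∎

**Lemma 2.** *Under (B3), every compatible $R$ satisfies*
$$\mathbb E[\det M\mid\mathbf t,\boldsymbol\epsilon]=\mathbb E[\det M^*\mid\mathbf t,\boldsymbol\epsilon].$$
*Under (B3+), it also satisfies $\mathbb E[\nabla R(\boldsymbol\epsilon)\mid\mathbf t,\boldsymbol\epsilon]=\mathbb E[\nabla R^*(\boldsymbol\epsilon)\mid\mathbf t,\boldsymbol\epsilon]$.*

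*Proof.* Define
$$\theta_i=dt_i-\sum_j\partial_jR_i(e)\,de_j,\qquad\theta=\theta_1\wedge\dots\wedge\theta_n,\qquad\omega(t,e)=p(t\mid e)\,\mathbb E[\theta\mid t,e].$$
Up to sign, the coefficients of $\theta$ are minors of $\nabla R$. By regularity and (4), $\omega$ is an $n$-form on $O$ with locally integrable coefficients.

**The form is closed.** Let $\beta$ be a smooth $(k-1)$-form with compact support in $O$, and let $\gamma(e)=(R(e),e)$. Substitute $dt_i=\theta_i+\sum_j\partial_jR_i\,de_j$ into $d\beta$. At the point $\gamma(e)$ this gives
$$\theta\wedge d\beta=dt_1\wedge\dots\wedge dt_n\wedge\gamma^*d\beta.$$
By (4), $\int_O\omega\wedge d\beta=\mathbb E\int_E\gamma^*d\beta$. For smooth $R$, the inner integral vanishes by Stokes' theorem. For locally Lipschitz $R$, it vanishes by mollification and bounded convergence. Thus $d\omega=0$ in the sense of distributions.

**Its coefficients are constant along fibers.** If $\nabla_e h\,v=0$, then $\nabla R\,v=0$, so every $\theta_i$ annihilates the vector $(0,v)$. The covectors that annihilate all such vectors have the basis $dt_1,\dots,dt_n,dh_1,\dots,dh_n$. Hence
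$$\omega=\sum_{|I|+|I'|=n}c_{II'}\,dt_I\wedge dh_{I'}$$
for unique locally integrable functions $c_{II'}$ on $O$.

In a box, the terms of $d\omega$ that contain some $ds_l$ are $\partial_{s_l}c_{II'}\,ds_l\wedge dt_I\wedge dz_{I'}$. They must vanish, so $c_{II'}$ agrees almost everywhere in the box with a function of $(t,z)$. There are countably many boxes, and their slices form an open cover of each fiber. Therefore, for almost every $(t,z)$, each $c_{II'}$ is almost everywhere constant on each component of $E_{t,z}$.

**The data determine the top coefficient.** Write $c_\star$ for the coefficient of $dh_1\wedge\dots\wedge dh_n$. Evaluate $\omega$ on $(\partial_{t_1},\dots,\partial_{t_n})$, with $e$ held fixed. The form $\theta$ takes the value $1$ there, so
$$p(t\mid e)=c_\star\det\nabla_t h+\sum_{I\ne\emptyset}\pm\,c_{II'}\det(\nabla_t h)_{I',I^c}.\tag{7}$$
The sum runs over the lower-order minors.

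The form $\omega^*$ built from $R^*$ satisfies (7) with the same left side. Subtract the two equations. On each component of almost every fiber, this gives a linear relation among the minors with constant coefficients. The relation holds almost everywhere on the component, and so everywhere on it by continuity. Under (B3), the two top coefficients must agree. Under (B3+), all coefficients agree and $\omega=\omega^*$.

Now restrict to vectors with no $t$-component. There $\theta=(-1)^n\det M\,dh_1\wedge\dots\wedge dh_n$, and $dh_1\wedge\dots\wedge dh_n$ is nonzero. Hence
$$c_\star=(-1)^np(t\mid e)\,\mathbb E[\det M\mid t,e],$$
which proves the first claim. For the second claim, compare the terms of $\omega=\omega^*$ that contain exactly one $de_j$ in the coordinates $(t,e)$. ∎

*Proof of the theorems.* Choose a Borel function $a\ge0$ on $O$ such that $\int_{E_{t,z}}a(t,e)\,d\mathcal H^{k-n}(e)=1$ for every nonempty fiber. For example, on each fiber take the density of the uniform law of $s$ in the first box that meets it. Set $a=0$ outside $O$.

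For a Borel function $\varphi(t,z)\ge0$, define
$$\mathcal I(R)=\int_E\varphi\big(R(e),h(R(e),e)\big)\,a(R(e),e)\,J(\nabla R(e))\,de.$$
Let $R=\hat g(\cdot,\hat{\mathbf z})$. Since $\det M^*$ has a fixed sign, Lemmas 1 and 2 give
$$\mathbb E\big[|\det M|\,\big|\,\mathbf t,\boldsymbol\epsilon\big]\ge\big|\mathbb E[\det M^*\mid\mathbf t,\boldsymbol\epsilon]\big|=\mathbb E\big[|\det M^*|\,\big|\,\mathbf t,\boldsymbol\epsilon\big].$$
Because $J(\nabla R)=|\det M|\,J(\nabla_e h)$, identity (4) yields
$$\mathbb E\,\mathcal I(R)\ge\mathbb E\,\mathcal I(R^*).\tag{8}$$

We evaluate both sides with the coarea formula. Equation (1) has a unique solution, so the part of $(R^*)^{-1}(t)$ on which $(t,e)\in O$ is exactly $E_{t,\zeta^*(t)}$. Thus
$$\mathcal I(R^*)=\int\varphi(t,\zeta^*(t))\,\mathbf 1\{E_{t,\zeta^*(t)}\ne\emptyset\}\,dt.\tag{9}$$

By (6), for almost every $t$ the level set $R^{-1}(t)$ lies in $E_{t,\zeta(t,\hat z)}$, up to an $\mathcal H^{k-n}$-null set. So the integral of $a$ over this level set is at most $1$. The coarea formula and (C2) also give the density
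$$q(t\mid\hat z)=\int_{R^{-1}(t)}\frac{f}{J(\nabla R)}\,d\mathcal H^{k-n}.$$
For almost every $t$, this density vanishes only if the level set is $\mathcal H^{k-n}$-null. Therefore
$$\mathcal I(R)\le\int\varphi(t,\zeta(t,\hat{\mathbf z}))\,\mathbf 1\{q(t\mid\hat{\mathbf z})>0\}\,dt.\tag{10}$$

Take $\varphi(t,z)=\mathbf 1_{T'}(t)K(t,z)(A)$ for arbitrary Borel sets $T'$ and $A$. By (5), $K(t,\zeta(t,\hat z))=q(\cdot\mid t,\hat z)$ on the set $\{q(t\mid\hat z)>0\}$, almost everywhere for the product of Lebesgue measure and the law of $\hat{\mathbf z}$. So (8), (9) and (10) give, for almost every $t$,
$$\mathbb E\big[q(A\mid t,\hat{\mathbf z})\,\mathbf 1\{q(t\mid\hat{\mathbf z})>0\}\big]\ge\mathbb E\big[K(t,\zeta^*(t))(A)\,\mathbf 1\{E_{t,\zeta^*(t)}\ne\emptyset\}\big].\tag{11}$$
A countable generating algebra and the monotone class theorem make the exceptional set of $t$ independent of $A$.

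Taking $A$ to be the whole outcome space gives the positivity bound. The right side of (11) is a measure of mass $r(t)$ that is dominated by both $\hat P_t$ and $P_t$. These are probability measures, so they differ by at most $1-r(t)$ on every set. ∎

### A.3 Proof of Theorem 2

Since $\hat{\mathbf z}$ is a function of $(\mathbf t,\boldsymbol\epsilon)$, so is $\nabla R(\boldsymbol\epsilon)$. Lemmas 1 and 2 then give $\nabla R(\boldsymbol\epsilon)=-(\nabla_t h)^{-1}\nabla_e h$ almost surely.

Fix a typical $\hat z$. The locally Lipschitz function $u(e)=h(R(e),e)$ has zero derivative almost everywhere on the open set where it is defined. So it is locally constant there. Let $z_0$ be one of its values. The set $\{e:R(e)=g(e,z_0)\}$ is nonempty and closed in $E$. It is also open, because $u$ is defined and constant near each of its points. As $E$ is connected, $R=g(\cdot,z_0)$.

Thus $\mathbf z=u(\boldsymbol\epsilon)=z_0$ is a function of $\hat{\mathbf z}$, and (C2) gives $\boldsymbol\epsilon\perp(\mathbf z,\hat{\mathbf z})$. Finally, $\hat{\mathbf z}$ is a function of $(\mathbf z,\boldsymbol\epsilon)$ and is independent of $\boldsymbol\epsilon$ given $\mathbf z$. So it is a function of $\mathbf z$. ∎

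### A.4 Proof of Theorem 3

**Treatment processes.** Let $G$ consist of the first $n+1$ columns of $\nabla_e g$, and let $G_{-j}$ omit column $j$. Define
$$X=\sum_{j=1}^{n+1}(-1)^{n+1-j}\det(G_{-j})\,\partial_{e_j},\qquad W_g=\det\big[X^i\Delta(\nabla_z g)\big]_{i=0}^{N-1}.$$
Laplace expansion gives $Xg=0$, so $X$ is tangent to the fibers.

Suppose $W_g\ne0$ almost everywhere. Then $X\neq0$, and hence $\nabla_e g$ has rank $n$, almost everywhere. A linear relation among the minors on a component of a fiber can be differentiated along $X$, which forces $W_g=0$ on that component. By Fubini's theorem in the boxes, this happens only for a null set of $(t,z)$. So (B3+) holds.

The value of $W_g$ at a point is a fixed polynomial in the derivatives of $g$ of order at most $N$. To see that this polynomial is nonzero, write $s=e_{n+1}$ and take
$$g(e,z)=(e_1,\dots,e_n)+B(s)z,\qquad B_{ij}(s)=s^{\,2^{(i-1)n+j-1}}.\tag{12}$$
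By uniqueness of binary expansions, different sets of entries of $B$ have products of different degrees. So the minors of $B$ are nonzero polynomials with disjoint sets of monomials, and they are linearly independent. Here $W_g$ is their Wronskian, which is therefore not identically zero.

Now fix any $g$ and a compact $C\subset E\times Z$. Let $\chi$ be smooth, compactly supported and positive on $C$. Let $Q$ range over polynomial maps of degree at most $N$. At each point of $C$, the derivatives of $\chi Q$ up to order $N$ are an invertible linear function of $Q$. So $W_{g+\chi Q}$ is nonzero at that point for almost every $Q$. By Fubini's theorem, for almost every $Q$ it is nonzero almost everywhere on $C$.

It follows that $\{g:\mathrm{Leb}(C\cap\{W_g=0\})<1/j\}$ is dense for each $j$. This set is also open, because the same strict bound holds for $\{|W_g|\le\eta\}$ with some $\eta>0$. The invertibility and moment conditions are open as well. Intersecting over $j$ and a compact exhaustion of $E\times Z$ proves the first part.

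**Outcome processes.** We follow the argument of [1]. Choose probability measures $\nu_i$ on $A_i$ and a smooth, bounded, injective map $b:Z\to\mathbb R^n$. For $\lambda\in(0,1)$ and a small matrix $H\in\mathbb R^{(n+1)\times n}$, define the Markov kernel
$$K_H=(1-\lambda)K+\lambda\Big[\frac1{n+2}\sum_{i=1}^{n+2}\nu_i+\sum_{i=1}^{n+1}(Hb(z))_i(\nu_i-\nu_{n+2})\Big].$$

Fix $(t,z)$. For $z'\ne z$, consider the $n+1$ equations $K_H(t,z')(A_i)=K_H(t,z)(A_i)$, $i\le n+1$. Their derivative in $H$ has full rank because $b(z')\ne b(z)$. So their solutions $(z',H)$ form a $C^1$ manifold of dimension $(n+1)n-1$, whose projection to the space of matrices $H$ is null.

The set of $(t,z,H)$ that admit such a $z'$ is $\sigma$-compact, so Fubini's theorem applies. For almost every $H$, almost every $(t,z)$ admits no such $z'$. This is (B2), and $\lambda$ can be arbitrarily small. ∎

### A.5 Proof of Theorem 4

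**As many instruments as treatments.** Choose $u_0$ and $i$ with $\partial_{z_i}m(t_0,u_0)\ne0$, and choose $j\ne i$. For a smooth compactly supported function $\rho$ on $Z$, the vector field
$$Y=\mu^{-1}(\partial_j\rho\,\partial_i-\partial_i\rho\,\partial_j)$$
satisfies $\operatorname{div}(\mu Y)=0$. Its flow $\Phi^\alpha$ therefore preserves $\mu$. Choose $\rho$ so that $\nabla_z m(t_0,u_0)\cdot Y(u_0)>0$.

For a smooth compactly supported $b\ge0$ on $E$, set
$$g_\alpha(e,u)=g\big(e,\Phi^{\alpha b(e)}(u)\big),\qquad\hat{\mathbf z}=\Phi^{-\alpha b(\boldsymbol\epsilon)}(\mathbf z).$$
Then $\hat{\mathbf z}$ has density $\mu$, is independent of $\boldsymbol\epsilon$, and satisfies $\mathbf t=g_\alpha(\boldsymbol\epsilon,\hat{\mathbf z})$.

The map $(e,u)\mapsto(g_\alpha(e,u),u)$ is a diffeomorphism at $\alpha=0$ and changes smoothly with $\alpha$, only on a compact set. So it is a diffeomorphism for small $\alpha$. Write its inverse as $(t,u)\mapsto(e_\alpha(t,u),u)$, and define
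$$\zeta_\alpha(t,u)=\Phi^{\alpha b(e_\alpha(t,u))}(u),\qquad K_\alpha(t,u)=K(t,\zeta_\alpha(t,u)).$$
Since $\mathbf z=\zeta_\alpha(\mathbf t,\hat{\mathbf z})$, the model $(g_\alpha,K_\alpha,\mu)$ has the same observed distribution. The map $(t,u)\mapsto(t,\zeta_\alpha(t,u))$ is a composition of diffeomorphisms. So the new model inherits the stated properties, including (B2).

Its mean effect is $\tau_\alpha(t)=\int m(t,\zeta_\alpha(t,u))\mu(u)\,du$, and
$$\partial_\alpha\tau_\alpha(t_0)\big|_{\alpha=0}=\int b(e_0(t_0,u))\,\nabla_z m(t_0,u)\cdot Y(u)\,\mu(u)\,du.$$
Take $b$ to be a narrow bump at $e_0(t_0,u_0)$. Since $u=h(t_0,e_0(t_0,u))$, the integrand vanishes unless $u$ is near $u_0$. The derivative is therefore positive. For small $\alpha\ne0$ we get $\tau_\alpha\ne\tau_0$ at $t_0$, and by continuity near $t_0$.

**An uninformative outcome.** Take $g$ from (12), with $s$ in a bounded interval on whose closure $B$ is invertible. Write $e=(e',s)$ with $e'\in\mathbb R^n$, and let $\mathbf z$ be standard normal. Then (B1) and (B3+) hold and the IV is strong. Let $(\varrho,\vartheta)$ be polar coordinates for $(z_1,z_2)$, and put
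$$A=\{\varrho>1,\ 0<\vartheta<\pi\},\qquad\hat A=\{\varrho>1,\ 0<\vartheta<5\pi/4\}.$$
Let $\delta=1/(4\sup\|B^{-1}\|)$ and $\mathbf y=\mathbf 1\{|\mathbf t|<\delta,\ \mathbf z\in A\}$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1/4]$ and $0$ on $[1/4,\infty)$. Obtain $\hat{\mathbf z}$ by rotating the first two coordinates of $\mathbf z$ through the angle $\frac\pi4\chi(h_1(0,\boldsymbol\epsilon))$. Rotations preserve the normal law, so (C2) holds.

The decoder undoes the rotation and applies $g$. Its Jacobian in $e'$ is the identity plus a rank-one term that is linear in $\hat z$. Its determinant is affine in $\hat z$ and equals $1$ at $\hat z=0$, so it is nonzero almost everywhere. The moment condition is immediate, and (C1) holds. For fixed $\hat z$ and $s$, the decoder is a bounded perturbation of the identity in $e'$, so it is onto. Sard's theorem then gives positivity.

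If $|t|<\delta$, then $|z-h(0,e)|\le1/4$. For $\varrho>1$ there are three cases.

- If $z_1\le-1/2$, the rotation is $\pi/4$, which moves the edge $\vartheta=\pi$ to $5\pi/4$.
- If $z_1\ge1/2$, there is no rotation, and $A$ and $\hat A$ agree there.
- If $|z_1|<1/2$, then $\vartheta$ lies in $(\pi/3,2\pi/3)$ or in $(4\pi/3,5\pi/3)$. A rotation by at most $\pi/4$ keeps the first interval inside $\hat A$ and the second outside it.

In each case, $z\in A$ exactly when $\hat z\in\hat A$. So $\mathbf y=\mathbf 1\{|\mathbf t|<\delta,\ \hat{\mathbf z}\in\hat A\}$, and (C3) holds. For $|t|<\delta$, the true effect is $\frac12\exp(-\frac12)$ and the estimate is $\frac58\exp(-\frac12)$. ∎

### A.6 Proof of Theorem 6

Suppose the claim fails. Then there is a sequence of models within the stated bounds, with $\Lambda_j\to\Lambda_0$ and errors larger than $\eta$. Put $R_j=\hat g_j(\cdot,\hat{\mathbf z}_j)$ and $\xi_j=\hat m_j(\cdot,\hat{\mathbf z}_j)$. The last term of (2) equals $\Lambda_0+\mathbb E|w(\mathbf t,\boldsymbol\epsilon)-\xi_j(\mathbf t)|^2$. Hence
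$$\mathbb E|\mathbf t-R_j(\boldsymbol\epsilon)|\to0,\qquad\mathbf I\big((R_j,\xi_j);\boldsymbol\epsilon\big)\to0,\qquad\mathbb E|w(\mathbf t,\boldsymbol\epsilon)-\xi_j(\mathbf t)|^2\to0.$$

**Passing to a limit.** Give continuous functions the topology of locally uniform convergence. The Lipschitz constants are tight by Markov's inequality, and $\xi_j$ is bounded. For a fixed $e_0$, the values $R_j(e_0)$ are tight because
$$|R_j(e_0)|\le|R_j(\boldsymbol\epsilon)|+\mathrm{Lip}(R_j)|\boldsymbol\epsilon-e_0|.$$
By the Arzelà–Ascoli and Prokhorov theorems, a subsequence of $(R_j,\xi_j,\mathbf t,\boldsymbol\epsilon)$ converges in law to some $(R,\xi,\mathbf t,\boldsymbol\epsilon)$.

Evaluation maps are continuous, so $\mathbf t=R(\boldsymbol\epsilon)$ and $w(\mathbf t,\boldsymbol\epsilon)=\xi(\mathbf t)$ almost surely. Pinsker's inequality gives $(R,\xi)\perp\boldsymbol\epsilon$. Lipschitz constants are lower semicontinuous, so the moment bound holds in the limit.

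**The limit is verifiable.** Draw $\hat{\mathbf z}=(R,\xi)$ from its limiting conditional law given $(\mathbf t,\boldsymbol\epsilon)$. By independence and continuity, almost surely $w(R(e),e)=\xi(R(e))$ on the open full-measure set where $(R(e),e)\in O$.

If $\nabla R(e)v=0$, the right side has zero derivative along $v$, because $\xi$ is Lipschitz. So $\nabla_e w\,v=0$. Since $\nabla_e w=\nabla_z m\,\nabla_e h$ has rank $n$, so does $\nabla R$. Thus (C1) and (C2) hold. The equation $m(\mathbf t,\mathbf z)=\xi(\mathbf t)$ makes $\mathbf z$ a function of $(\mathbf t,\hat{\mathbf z})$, which gives (C3). Injectivity of $m(t,\cdot)$ also gives (B2).

**Conclusion.** We have $\xi(\mathbf t)=\mathbb E[\psi(\mathbf y)\mid\mathbf t,\hat{\mathbf z}]$. Theorem 1, including its positivity statement, gives $\mathbb E\,\xi(t)=\mathbb E\,m(t,\mathbf z)$ for almost every $t\in T$. Both sides are continuous, so this holds throughout $T$. Along the subsequence, the functions $t\mapsto\mathbb E\,\xi_j(t)$ are $L$-Lipschitz and converge pointwise to $\mathbb E\,\xi(t)$. They therefore converge uniformly on $T_0$, which is a contradiction. ∎

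### A.7 Proof of Proposition 7 and an error bound

The chain rule gives $\nabla_t w=\nabla_t m+\nabla_z m\,\nabla_t h$. Let $\rho(t,\cdot)$ be the density of $m(t,\mathbf z)$. Let $V(t,v)$ be $\nabla_t m$ evaluated at the $z$ with $m(t,z)=v$. Changing variables,
$$p(t\mid e)=\mu(h)\,|\det\nabla_t h|=\rho(t,w)\,\big|\det\big(\nabla_t w-V(t,w)\big)\big|.$$
The last determinant never vanishes on the connected domain of $h$, so its sign is constant. Expanding it in the minors of $\nabla_t w$ gives (3), with $|c_N|=\rho$.

Along a fiber, $\nabla_t m$ and the invertible matrix $\nabla_z m$ are constant. By multilinearity and the Cauchy–Binet formula, for each $j$ the minors of order at most $j$ of $\nabla_t w$ and of $\nabla_t h$ span the same space of functions. This proves the claim about (B3) and (B3+). ∎

**Error bound.** Fix $(t,v)$ and points $e_1,\dots,e_N$. Write $\Delta_j=\Delta(\nabla_t w(t,e_j))$. Suppose that estimates $\hat p_j$, $\hat w_j$ and $\hat\Delta_j$ are within $\eta$ of their true values, and that $|\hat w_j-v|\le\eta$. Choose weights with $\sum_j\lambda_j\hat\Delta_j=(0,\dots,0,1)$. If $c(t,\cdot)$ is $L_c$-Lipschitz within distance $2\eta$ of $v$, then
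$$\Big|\sum_j\lambda_j\hat p_j-c_N(t,v)\Big|\le\|\lambda\|_1\Big(1+|c(t,v)|+2L_c\max_j|\Delta_j|\Big)\eta.$$
To see this, multiply the following identity by $\lambda_j$ and sum over $j$:
$$\hat p_j-c(t,v)\cdot\hat\Delta_j=\big(\hat p_j-p(t\mid e_j)\big)+\big(c(t,w(t,e_j))-c(t,v)\big)\cdot\Delta_j+c(t,v)\cdot(\Delta_j-\hat\Delta_j).$$
Under (B3+), almost every nonempty fiber contains $N$ points at which the vectors $\Delta_j$ are linearly independent. For these points, the weights exist and stay bounded as $\eta\to0$.
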